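# Benign overfitting of deep ReLU nets: A short existence proof by subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caron and Chrétien [2021] state that some deep network of controlled size is close in $L^2$ to a regression function in $\mathcal W^{k,p}$, and close in $\mathcal W^{s,2}$, $0\le s\le1$, to the set of empirical risk minimisers. We give a short deterministic proof for ReLU networks on Lipschitz domains of $\mathbb R^d$. It applies when $k/d\ge 1/p-1/2$ and $s\le d/2$; the second condition is automatic for $d\ge2$. Counterexamples show that the printed statement fails without either condition, although the second can be dropped when the number of neurons is at least a constant multiple of the sample size. The network repeats a single operation, the choice between finitely many affine maps. We use no multiplication network, partition of unity, concentration inequality or earlier theorem on neural networks.

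## 1 Introduction

This note concerns the main result, Theorem 2, of Caron and Chrétien [2021]. Our proof rests on two observations. First, the empirical risk minimisers are dense in $\mathcal W^{s,2}$ when $s\le d/2$, so only an $L^2$ approximation has to be built. Second, a network can evaluate a polynomial approximately by zooming in on the input and reading off the constant coefficient, because each zoom acts linearly on the coefficients.

We first fix the setting, recall the statement and discuss earlier methods.

### 1.1 Statistical setup

#### 1.1.1 The observation model

Let $\mathcal D\subset(0,1)^d$ be a compact domain. The data are
$$Y_i=f^*(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with $X_i\in\mathcal D$ and $\|f^*\|_{\mathcal W^{k,p}(\mathcal D)}\le B$, for an integer $k\ge1$ and some $p\in[1,\infty]$. In the original model the $X_i$ are i.i.d. and the noise is sub-Gaussian with constant $K_\epsilon$. Our proof works for every sample.

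We define $\mathcal W^{k,p}(\mathcal D)$ and $\mathcal W^{s,2}(\mathcal D)$ by restriction from $\mathbb R^d$, the norm being the infimum over all extensions. On a Lipschitz domain this agrees with the intrinsic definition up to equivalent norms; see Stein [1970] for the extension of $f^*$. With the intrinsic norm, our constants also depend on that equivalence.

#### 1.1.2 Empirical risk minimisation

Let $\mathcal S$ be the set of minimisers over $\mathcal W^{k,2}(\mathcal D)$ of
$$\hat R_n(f)=\frac1{2n}\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2 .$$
When $k\le d/2$, any convention for point values will do, provided that continuous functions keep their usual values. We write $\operatorname{dist}_s$ for the distance in $\mathcal W^{s,2}(\mathcal D)$.

Let $\xi_1,\xi_2,\dots$ be the distinct design points, and let $\bar Y_i$ be the mean response at $\xi_i$. A function minimises $\hat R_n$ among all functions exactly when $f(\xi_i)=\bar Y_i$ for every $i$. We then say that it *fits the data*.

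### 1.2 The statement of Caron and Chrétien

Put $\Delta_p=AK_\epsilon n^{1-d/(\nu p)}$, where $A>0$ collects the constants, independent of $n$, in their formulas (4)–(6). They assume that $3\Delta_p\le B$, and that the design points are at least $c_0n^{-1/\nu}$ apart with probability at least $1-\delta$. For $s\in[0,1]$, they assert that with probability at least $1-e^{-n}$ some network $f_{\hat W}$ with $L$ layers and $U$ neurons satisfies
$$L\le c\log_2\rho^{-k/(k-s)},\qquad U\le c\,\rho^{-d/(k-s)}\log_2\rho^{-k/(k-s)},\tag{1}$$
$$\operatorname{dist}_s(f_{\hat W},\mathcal S)\le\Delta_2,\qquad \|f_{\hat W}-f^*\|_{L^2(\mathcal D)}\le\rho+3\Delta_2.\tag{2}$$

The activation and the range of $\rho$ are not specified there. The bounds (1) are those of Gühring et al. [2020] for the ReLU, so we use this activation. We take $0<\rho\le1/2$, since (1) admits no network as $\rho\to1$. Formula (1) also presupposes $k>s$.

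### 1.3 Approximation by deep networks

The proceedings paper prints no proof, and we know of no later one. Its statements suggest the following route: add a bump to $f^*$ at each design point, bound the bumps by concentration, and apply a network approximation theorem. Most of the work lies in that last theorem.

The usual proofs of such theorems follow Yarotsky [2017]. They build approximate squares, then products, then local polynomials, and track the error through each stage. Gühring et al. [2020] do this with a partition of unity, and Nagler [2026] gives a streamlined account of the scheme for Hölder classes. For $p<2$, an $L^2$ bound at the full rate also requires adaptivity. Suzuki [2019], Siegel [2023] and Yang [2024] obtain it from multiscale expansions when $k/d>1/p-1/2$. These works prove more than is needed here, and we claim no new approximation rate.

Our ingredients have the following precedents.

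- The bump correction appears in the source paper. Mücke and Steinwart [2019] construct interpolating networks by adding spikes. The density argument is the classical fact that points have zero $\mathcal W^{s,2}$ capacity for $s\le d/2$.
- Besicovitch coverings by cubes of equal mass are Rozenblum's development of the method of Birman and Solomyak [1967]. See Rozenblum and Solomyak [2008] and Nam [2022].
- Gating with large weights is standard; see Petersen and Voigtlaender [2018].
- The zoom is classical polynomial subdivision, as in de Casteljau's algorithm. The closest network constructions we know are the cascade networks for refinable functions of Daubechies et al. [2021] and Gantumur [2026], and the folding networks for monomials of Huybrechs [2025].

The simplification comes from carrying the polynomial itself as the state of the network and allowing discontinuous updates. One lemma then selects the local polynomial, evaluates it and, if desired, fits the data. Each update is exact at a given input once the weights are large, so no errors have to be propagated between layers. One argument covers all admissible $p$, including the endpoint $k/d=1/p-1/2$.

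## 2 Main results

### 2.1 A general result on the distance to the ERM set

**Theorem 1.** *Let $u:\mathbb R^d\to\mathbb R$ be Lipschitz and let $s\in[0,1]$. If $u$ fits the data, or if $s\le d/2$, then $\operatorname{dist}_s(u,\mathcal S)=0$.*

*Proof.* After multiplying by a cutoff equal to $1$ near $\mathcal D$, we may assume that $u$ has compact support. Let $\mathcal C$ be the closure in $\mathcal W^{s,2}(\mathbb R^d)$ of the $C_c^\infty$ functions that fit the data. It suffices to show that $u\in\mathcal C$.

Mollification gives functions $g\in C_c^\infty$ that tend to $u$ uniformly and in $\mathcal W^{1,2}$, hence in $\mathcal W^{s,2}$. Fix $\psi\in C_c^\infty$ with $\psi(0)=1$, and put $\psi_\sigma=\psi(\cdot/\sigma)$. For all $\sigma$ below a threshold depending only on $\psi$ and the design,
$$g_\sigma=g+\sum_i\big(\bar Y_i-g(\xi_i)\big)\,\psi_\sigma(\cdot-\xi_i)\in\mathcal C .$$

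If $u$ fits the data, fix $\sigma$ and let $g\to u$. The coefficients tend to zero, so $u\in\mathcal C$.

If $s\le d/2$, fix $g$ and let $\sigma\to0$. By scaling, $\psi_\sigma\to0$ in $L^2$, while $\|\psi_\sigma\|_{\mathcal W^{s,2}}\le\sigma^{d/2-s}\|\psi\|_{\mathcal W^{s,2}}$ stays bounded. Hence $g_\sigma\to g$ weakly in $\mathcal W^{s,2}$. The closed convex set $\mathcal C$ is weakly closed, so $g\in\mathcal C$. Now let $g\to u$. ∎

### 2.2 Application to deep neural networks

#### 2.2.1 Deep networks

A network with $L$ layers is a map $T_L\circ\varrho\circ T_{L-1}\circ\cdots\circ\varrho\circ T_1$. Here each $T_l:\mathbb R^{N_{l-1}}\to\mathbb R^{N_l}$ is affine, and $\varrho(t)=t_+=\max(t,0)$ acts on each coordinate. The network has $U=N_0+\dots+N_L$ neurons. As in the source, the weights are unrestricted. Networks are Lipschitz. When we compose them, adjacent affine maps merge, so the numbers of hidden layers and hidden neurons add.

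All cubes below are parallel to the axes. Take closed cubes $R_1,\dots,R_J\subset\mathbb R^d$, possibly single points, and affine maps $A_1,\dots,A_J:\mathbb R^q\to\mathbb R^r$ with $q\ge d$. The associated *switch* is defined at each $z=(x,w)$ with $x\in\bigcup_jR_j$ by
$$F(z)=A_j(z),\qquad\text{where $j$ is the first index with }x\in R_j .$$

**Lemma 1.** *There are networks $F_M$, $M\in\mathbb N$, with three hidden layers and at most $(2d+2r+1)J+4q$ hidden neurons, such that at each such $z$ we have $F_M(z)=F(z)$ for all sufficiently large $M$.*

*Proof.* Write $R_j=\prod_l[\alpha_{jl},\beta_{jl}]$ and set
$$u_j=\sum_{l=1}^d\big[(\alpha_{jl}-x_l)_++(x_l-\beta_{jl})_+\big],\qquad v_j=(1-Mu_j)_+,\qquad e_j=1-v_j+\sum_{i<j}v_i,$$
$$F_M(z)=\sum_{j=1}^J\big[(A_j(z)-Me_j)_+-(-A_j(z)-Me_j)_+\big].$$
The last formula is read coordinatewise, and $z=z_+-(-z)_+$ is carried through the first two hidden layers. This gives the stated size.

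Fix $z$. For large $M$ we have $v_j=\mathbf 1_{R_j}(x)$. Then $e_j=0$ for the selected index and $e_j\ge1$ for all others. The selected summand equals $A_j(z)$, and the others vanish for large $M$. ∎

#### 2.2.2 Main result

**Theorem 2.** *Let $k\ge1$ be an integer, let $B>0$, and let $p\in[1,\infty]$ satisfy*
$$k/d\ge1/p-1/2.\tag{3}$$
*There is a constant $c=c(d,k,B)$ such that the following hold for every $f^*$ with $\|f^*\|_{\mathcal W^{k,p}(\mathcal D)}\le B$, every $\rho\in(0,1/2]$ and every sample.*

*(i) Some network $f_{\hat W}$ with $L\le c\log_2(1/\rho)$ and $U\le c\rho^{-d/k}$ satisfies*
$$\|f_{\hat W}-f^*\|_{L^2(\mathcal D)}\le\rho\qquad\text{and}\qquad\operatorname{dist}_s(f_{\hat W},\mathcal S)=0\tag{4}$$
*for all $0\le s\le\min(1,d/2)$.*

*(ii) Some network with $L\le c\log_2(1/\rho)$ and $U\le c(\rho^{-d/k}+n)$ fits the data and satisfies (4) for all $s\in[0,1]$.*

Part (i) implies (1) and (2) with probability one. It needs neither the separation assumption nor the condition $3\Delta_p\le B$. Under (3), the only case it leaves out is $d=1$, $s>1/2$. Part (ii) gives (1) and (2) in that case too, in the overparametrised regime $\rho^{-d/(k-s)}\log_2\rho^{-k/(k-s)}\ge n$. Section 2.2.4 shows that the unrestricted statement is false.

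#### 2.2.3 Proof of Theorem 2

Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree less than $k$, identified with their coefficient vectors. We use the textbook Sobolev embedding and Sobolev–Poincaré inequality; see Adams and Fournier [2003, Theorem 4.12] and Ciarlet [1978, Section 3.1]. If $p<\infty$ satisfies (3) and $Q$ is a cube, then $\mathcal W^{k,p}(Q)$ embeds continuously in $L^2(Q)$, and
$$\min_{P\in\mathcal P}\|f-P\|_{L^2(Q)}\le C(d,k,p)\,|Q|^{k/d-1/p+1/2}\,\|\nabla^kf\|_{L^p(Q)}.\tag{5}$$

Extend $f^*$ to a function $f$ of norm at most $2B$, and work on $\Omega=(-1,2)^d$. By Hölder's inequality we may replace $p$ by the least exponent in $[1,\infty)$ satisfying (3), which depends only on $d$ and $k$. From now on, $C$ denotes constants depending only on $d,k,B$. Fix an integer $N\ge1$ and put $m=\lceil(k/d)\log_2N\rceil$.

**Step 1: cubes of equal mass.** Define the measure
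$$\mu(E)=|E|+\int_{E\cap\Omega}|\nabla^kf|^p,$$
so that $\mu(\Omega)\le C$. As long as the compact set $\mathcal D\setminus(Q_1\cup\dots\cup Q_{j-1})$ is nonempty, let $Q_j$ be a largest open cube with centre in this set and $\mu(Q_j)\le1/N$. The mass of a cube depends continuously on its centre and side. Hence a largest cube exists and has mass exactly $1/N$. The sides are nonincreasing and at most $1$, so every $Q_j$ lies in $\Omega$.

No point $y$ lies in more than $2^d$ of these cubes. Otherwise, two cubes $Q_i,Q_j$ containing $y$, with $i<j$, would have their centres in the same closed orthant with vertex $y$. In each coordinate, the centres would differ by less than the half-side of $Q_i$. The centre of $Q_j$ would then lie in $Q_i$, contrary to its choice.

After $J$ steps we therefore have $J/N\le2^d\mu(\Omega)$. So the process stops, and $\mathcal D$ is covered by $J\le CN$ cubes.

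Let $P_j$ be the orthogonal projection of $f$ onto $\mathcal P$ in $L^2(Q_j)$. Both $|Q_j|$ and $\int_{Q_j}|\nabla^kf|^p$ are at most $1/N$, so (3) and (5) give
$$\sum_j\|f-P_j\|_{L^2(Q_j)}^2\le CJN^{-2k/d-1}\le CN^{-2k/d}.\tag{6}$$

**Step 2: zooming in.** For a cube $R$ with closure $b+t[0,1]^d$, $t>0$, put $a_R(y)=b+ty$ and
$$Z_R(x,P)=\big(a_R^{-1}(x),\,P\circ a_R\big),\qquad (x,P)\in\mathbb R^d\times\mathcal P.$$
This map is affine in $(x,P)$ and preserves the value $P(x)$. Define $h(x)$ for $x\in\mathcal D$ as follows.

1. Form $(y,P)=Z_{Q_j}(x,P_j)$, where $j$ is the first index with $x\in\overline{Q_j}$.
2. Repeat $m$ times: replace $(y,P)$ by $Z_R(y,P)$, where $R$ is the first of the $2^d$ closed dyadic subcubes of $[0,1]^d$ of side $1/2$ that contains $y$.
3. Output $P(0)$.

Thus $h(x)$ is the value of $P_j$ at a corner of a subcube of $\overline{Q_j}$ that contains $x$ and has relative side $2^{-m}$. By the mean value theorem and the equivalence of norms on $\mathcal P$,
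$$|h(x)-P_j(x)|\le C2^{-m}\|P_j\circ a_{Q_j}\|_{L^2([0,1]^d)}\le C2^{-m}|Q_j|^{-1/2}\|f\|_{L^2(Q_j)}.$$
The second inequality holds because $P_j$ is an orthogonal projection of $f$. Square this bound, integrate over the points that select $j$, and sum over $j$. With (6) and the overlap bound, we obtain
$$\|h-f\|_{L^2(\mathcal D)}^2\le CN^{-2k/d}+C4^{-m}\|f\|_{L^2(\Omega)}^2\le CN^{-2k/d}.\tag{7}$$
Choose $N\le C\rho^{-d/k}$ for which the right side is at most $\rho^2/4$.

**Step 3: the network.** The function $h$ consists of one switch with $J$ cubes, then $m$ switches with $2^d$ cubes, then a linear map. All input and output dimensions are at most $d+\dim\mathcal P$. Replace each switch by its network from Lemma 1, and call the composition $h_M$. For a fixed $x\in\mathcal D$, each of the $m+1$ stages is exact once $M$ is large. Hence $h_M(x)=h(x)$ for all large $M$.

Since $h$ takes finitely many values, $T=\max|h|$ is finite. Clip the output of $h_M$ to $[-T,T]$ with one more hidden layer,
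$$t\mapsto(t+T)_+-(t-T)_+-T.$$
By dominated convergence, the clipped networks tend to $h$ in $L^2(\mathcal D)$. Let $f_{\hat W}$ be one of them within $\rho/2$ of $h$. Then $\|f_{\hat W}-f^*\|_{L^2(\mathcal D)}\le\rho$, and
$$L=3m+5\le c\log_2(1/\rho),\qquad U\le C(J+m+1)\le c\rho^{-d/k}.$$
Theorem 1 completes the proof of (i).

For (ii), put the one-point cubes $\{\xi_i\}$ at the head of the first switch. Give them the constant outputs $(0,\bar Y_i)$, where $\bar Y_i$ is viewed as a constant polynomial. This adds at most $Cn$ neurons and changes $h$ only on a finite set, so (7) still holds. Zooming preserves constant polynomials, so $h(\xi_i)=\bar Y_i$. For large $M$, the network agrees with $h$ at these finitely many points and therefore fits the data. Apply Theorem 1 again. ∎

#### 2.2.4 The two restrictions cannot be dropped

*Condition (3).* Suppose that (3) fails, that is, $(k+d/2)p<d$. Let $x_0$ be an interior point of $\mathcal D$. The function $\|x-x_0\|_2^{-d/2}$ belongs to $\mathcal W^{k,p}(\mathcal D)$ but not to $L^2(\mathcal D)$. Take $f^*$ to be a small positive multiple of it. Every network then has infinite error in (2), whatever the design and the noise.

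*The case $d=1$, $s>1/2$.* Take $\mathcal D=[1/4,3/4]$, $k=p=2$, $B=1$ and $f^*=0$. Let the $X_i$ be independent and uniform. Let the $\varepsilon_i$ be independent uniform signs, independent of the design. By a union bound, the design points are $n^{-3}$ apart with probability at least $1-2/n$. We may thus take $\nu=1/3$. Then $\Delta_2=O(n^{-1/2})$, and all the hypotheses of Section 1.2 hold for large $n$.

Fix $\rho$, so that (1) bounds $U$ independently of $n$. Every element of $\mathcal S$ interpolates the signs, and $\mathcal W^{s,2}(\mathcal D)$ embeds in $C(\mathcal D)$. For large $n$, a network satisfying (2) must therefore have sign $\varepsilon_i$ at each $X_i$.

A network with $U$ neurons is affine on each of at most $2^U$ intervals, one for each activation pattern. Its sign thus changes at most $2^{U+1}$ times. The number of sign changes along the ordered sample is binomial with parameters $n-1$ and $1/2$. Hence the probability that some network satisfies (1) and (2) tends to $0$, contradicting the asserted bound $1-e^{-n}$.

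## 3 Perspectives

Like the original statement, Theorem 2 is an existence result. The network is built from $f^*$, and nothing is asserted about a training algorithm. Neither statement bounds the weights or the $\mathcal W^{k,2}$ norm of the nearby minimisers. Theorem 1 shows that, for $s\le d/2$, proximity to $\mathcal S$ places no constraint on a network. A version in which the sample size and the intrinsic dimension play a real part would need some further restriction, such as a norm bound on the minimisers or a rule for selecting among them.
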